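\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{them}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Distributed Surrounding of a Planar Target with Joint Spanning Trees: A Three-Corner Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\emph{Abstract}--With consistent complex weights, the controller of Lou and Hong achieves set surrounding for every compact convex target in the plane if the switching graph is uniformly jointly strongly connected. For a point target, a uniform joint spanning tree is enough. We ask for which other targets it is enough, and answer with two conditions on the outer normals of rotated copies of the target. They are sufficient for any number of agents, and necessary when there are at least five agents and all links are allowed. In that setting, if the weights are symmetries of the target, a spanning tree suffices exactly when the target is a point, a segment, or has at least three corners of angle at most $\pi/2$. If five or more distinct directions are prescribed, it suffices only for a point. For a disk with all links allowed, it suffices exactly when there are at most three agents. Our counterexamples are periodic motions in which every follower listens to a stationary leader in every period.

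\section{Introduction}

Much of multi-agent coordination theory concerns how little communication a task requires. For consensus, it is enough that the graphs over each time window of a fixed length jointly contain a spanning tree \cite{mor,ren}. This condition covers networks with a leader that listens to nobody. It remains sufficient for nonlinear agents that move strictly into the convex hull of their neighbors \cite{lin}.

Set surrounding was formulated by Lou and Hong \cite{lou}. Each agent measures its projection vector to a convex target, and complex weights prescribe the angles between these vectors. For consistent weights, they proved that their controller succeeds for every compact convex target under uniform joint \emph{strong} connectivity. Proskurnikov and Cao \cite[Theorem 18]{pro} extended this result to weighted graphs without dwell time. They also noted that a uniform joint spanning tree is enough for a point target, where the problem reduces to complex consensus (see also \cite{dong}).

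To our knowledge, the spanning tree condition has not been studied for other targets, and the available methods do not decide it. The projection vectors need not satisfy the convex hull condition of \cite{lin}. The differential inequality used in \cite{pro} can have bounded oscillating solutions when the graph only has a spanning tree \cite[Example 5]{pro}. Periodic motions are well known for synchronization on the circle \cite{sar}, but there they occur even for fixed strongly connected graphs, for which set surrounding always succeeds.

Here we determine for which targets and formations a joint spanning tree is enough. The answer depends on the corners of the target, for the following reason. An agent at a smooth boundary point that listens to a neighbor picks up the normal component of the received vector. The boundary can thus turn the leader's signal by an acute angle. After several turns the followers may hold vectors with which they undo one another's progress. At a non-obtuse corner the normal jumps by at least $\pi/2$, and the signal cannot be passed across.

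Our results are as follows: 1) two geometric conditions guarantee set surrounding under a uniform joint spanning tree; 2) for at least five agents and a complete configuration graph, the failure of either condition yields a periodic counterexample, so the criterion is exact; 3) for a disk and a complete configuration graph, counterexamples exist precisely from four agents on. We also show that a spanning tree suffices for every target if the graph is fixed, or if the agents start outside the target with angular errors spanning at most $\pi/2$.

Section II collects the tools and states the question. Section III proves sufficiency and necessity and then treats the disk. Section IV presents a three-agent example in closed form, and Section V lists what remains open.

\emph{Notation}: We follow \cite{lou}. The imaginary unit is $\iota$, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product on $\mathbb C$. The projection onto $X$ is $P_X$, and $z^p=z-P_X(z)$. We write $c^+=\max\{c,0\}$ and identify a direction $e^{\iota\theta}$ with the angle $\theta$. Relations involving time derivatives hold almost everywhere.

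\section{Preliminaries and Formulation}

\subsection{Preliminaries}

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$. An arc $(i,j)$ means that $i$ \emph{listens to} $j$. A digraph has a spanning tree if some node, called a root, can be reached from all the others. The communication graph is described by measurable weights $a_{ij}:[0,\infty)\to[0,1]$ with $a_{ii}=0$. It is \emph{uniformly quasi-strongly connected} (UQSC) if there are $T,\delta>0$ such that, for every $t\ge0$, the digraph
$$
\Big\{(i,j)\ \Big|\ \int_t^{t+T}a_{ij}(s)\,ds\ge\delta\Big\}
$$
has a spanning tree. The root may depend on $t$. The switching graphs of \cite{lou} have piecewise constant weights in $\{0,1\}$ with a dwell time.

A set $C\subseteq\mathcal V$ is \emph{closed} if $a_{ij}=0$ almost everywhere for all $i\in C$, $j\notin C$. In a UQSC graph, any two nonempty closed sets intersect, because both contain every root.

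Let $K\subset\mathbb C$ be nonempty, compact and convex. The face $F_K(\theta)$ is the point or segment of $K$ on which $\langle e^{\iota\theta},\cdot\rangle$ is maximal. The \emph{length measure} $S_K$ assigns to a set of directions the length of the part of $\partial K$ with outer normals in that set. It is zero for a point, and the boundary of a segment is counted on both sides. A \emph{gap} of a closed set of directions is a component of its complement. A boundary point is \emph{regular} if it has a unique outer unit normal. The inner points of a segment are also called regular, with either of the two normals. We use the following standard facts \cite{sch}.
\begin{itemize}
\item On each gap of $\supp S_K$, the face $F_K$ is one fixed point. If $K$ has interior, this point is a corner, and the gap has length $\pi$ minus the interior angle. In particular, all gaps are then shorter than $\pi$.
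\item All but countably many boundary points are regular, and their normals form a dense subset of $\supp S_K$.
\item Along the counterclockwise boundary, $dq=\iota e^{\iota\theta}dS_K(\theta)$.
\end{itemize}
For a direction $\beta$, let $q_\beta$ be the first point of $F_K(\beta)$ in counterclockwise order, and set
$$
\ell_{K,\beta}(z)=\langle-\iota e^{\iota\beta},z-q_\beta\rangle .
$$
Then $\ell_{K,\beta}\le0$ on $F_K(\beta)$. For $q\in F_K(\theta)$ with $\beta-\pi\le\theta<\beta$, the third fact gives
\begin{equation}\label{ell}
\ell_{K,\beta}(q)=\lambda\cos(\beta-\theta)+\int_{(\theta,\beta)}\cos(\beta-\phi)\,dS_K(\phi),
\end{equation}
where $\lambda\in[0,S_K(\{\theta\})]$ is the distance from $q$ to the last point of $F_K(\theta)$.

\begin{lem}\label{calc}
Let $y(t)$ be Lipschitz, $q=P_K(y)$ and $v=y-q$. Where $v=0$, we have $\dot q=\dot y$. Where $v=re^{\iota\theta}\ne0$, there is $\kappa(t)\in[0,1]$ such that, with $\tau=\iota e^{\iota\theta}$,
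$$
\dot q=\kappa\langle\tau,\dot y\rangle\tau,\quad
\dot r=\langle e^{\iota\theta},\dot y\rangle,\quad
r\dot\theta=(1-\kappa)\langle\tau,\dot y\rangle .
$$
If in addition $\theta\notin\supp S_K$, then $\dot v=\dot y$.
\end{lem}

\emph{Proof:} Take a time $t$ at which $y$, $q$ and $|v|$ are differentiable. If $v(t)=0$, then $|v|$ has a minimum there, so $\dot v=0$. Otherwise $\langle v(t),q(\cdot)\rangle$ has a maximum at $t$, so $\dot q$ is parallel to $\tau$. The projection satisfies $|q-q'|^2\le\langle q-q',y-y'\rangle$. Hence $|\dot q|^2\le\langle\dot q,\dot y\rangle$, which gives the three formulas. If $\theta$ lies in a gap, $q$ is locally constant. \hfill$\square$

\subsection{Problem Formulation}

Let the target $X\subset\mathbb C$ be nonempty, compact and convex. The closed-loop system of \cite{lou} is
\begin{equation}\label{sysx}
\dot x_i=\sum_{j}a_{ij}(t)\big(w_{ij}x_j^p-x_i^p\big),\quad i\in\mathcal V .
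\end{equation}
Here $|w_{ij}|=1$ on the arcs of the configuration graph $\mathcal G^w$, and $a_{ij}=w_{ij}=0$ for all other pairs. Throughout, $\mathcal G^w$ has a spanning tree and $W=(w_{ij})$ is \emph{consistent}. This means that $w_{ij}=\bar p_ip_j$ on the arcs, for some \emph{phases} $p_i$ with $|p_i|=1$.

As in \cite{lou}, put $y_i=p_ix_i$. Define
$$
X_i=p_iX,\quad q_i=P_{X_i}(y_i),\quad v_i=y_i-q_i=r_ie^{\iota\theta_i}.
$$
Then $v_i=p_ix_i^p$, and (\ref{sysx}) becomes
\begin{equation}\label{sys}
\dot y_i=\sum_ja_{ij}(t)(v_j-v_i).
\end{equation}
Set surrounding in the sense of \cite[Definition 1]{lou} means that $v_i-v_j\to0$ for all $i,j$ and all initial conditions. As there, the limiting distance may be zero.

\begin{defn}
The pair $(X,W)$ is \emph{admissible} if set surrounding is achieved for every UQSC communication graph whose arcs belong to $\mathcal G^w$.
\end{defn}

We call $\mathcal G^w$ \emph{complete} if it contains all arcs $(i,j)$ with $i\neq j$. This only means that no link is forbidden in advance; the communication graph may be very sparse.

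Two properties of (\ref{sys}) will be used repeatedly. First, Lemma \ref{calc} shows that $g_i=r_i$ satisfies
\begin{equation}\label{sub}
\dot g_i\le\sum_ja_{ij}(t)(g_j-g_i),\quad i\in\mathcal V .
\end{equation}
This is the inequality studied in \cite{pro}, and we call its Lipschitz solutions \emph{subsolutions}. Their maximum over $i$ is non-increasing. For nonnegative $g$, it suffices to check (\ref{sub}) where $g_i>0$.

Second, on bounded time intervals the solution depends continuously on $y(0)$ and on $a$ in the weak-$*$ topology of $L^\infty$. This follows from the Arzel\`a--Ascoli theorem and uniqueness, since the right side of (\ref{sys}) is Lipschitz in $y$ and linear in $a$.

\section{Main Results}

This section answers three questions: (i) Which geometric conditions make a pair admissible? (ii) Are they necessary? (iii) How many agents does it take to fail around a disk?

Write $S_i=S_{X_i}$, $F_i=F_{X_i}$ and $N=\bigcup_i\supp S_i$. A \emph{quarter circle} is an open arc of directions of length $\pi/2$. An arc $(\alpha,\beta)$ with $\alpha,\beta\in N$ and $0<\beta-\alpha\le\pi$ is \emph{crossed} if, for some agents $i$ and $j$,
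\begin{align}
\int_{(\alpha,\beta)}\cos(\theta-\alpha)\,dS_i(\theta)&<0,\label{left}\\
\int_{(\alpha,\beta)}\cos(\beta-\theta)\,dS_j(\theta)&<0.\label{right}
\end{align}
The sum of the two integrands is nonnegative on the arc, so a crossed arc requires $S_i\ne S_j$. Our conditions are:
\begin{itemize}
\item[(C1)] Three pairwise disjoint quarter circles do not meet $N$.
\item[(C2)] No arc is crossed.
\end{itemize}
Length measures add under Minkowski addition. Thus (C1) says that $X_1+\dots+X_n$ is a point, a segment, or has at least three corners of interior angle at most $\pi/2$. For a polygon, both conditions are finite checks.

\subsection{Set Surrounding}

\begin{them}\label{suff}
Suppose (C1) and (C2) hold. Then, for every UQSC communication graph and every initial condition, $v_1(t),\dots,v_n(t)$ converge to a common limit. In particular, $(X,W)$ is admissible.
\end{them}

The proof uses three lemmas, which hold for every target. Fix a solution with a UQSC graph, and let $R=\lim_{t\to\infty}\max_ir_i(t)$. If $R=0$, all $v_i$ tend to zero, so we assume $R>0$.

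We use the standard device of adding the weights to the state \cite{col}. Let $\mathcal A$ be the set of all weights that are UQSC with the given $T,\delta$. It is shift invariant, and it is compact and metrizable in the weak-$*$ topology. The map $(y(0),a)\mapsto(y(t),a(t+\cdot))$ is a continuous semiflow on the compact space
$$
\{y\mid\textstyle\max_ir_i\le\max_ir_i(0)\}\times\mathcal A .
$$
The $\omega$-limit set of our solution contains a \emph{minimal set} $\mathcal M$, that is, a nonempty compact forward invariant set with no proper subset of this kind. Every trajectory in $\mathcal M$ has $\mathcal M$ as its $\omega$-limit set, and every time-$t$ map sends $\mathcal M$ onto itself. Functions on $\mathcal M$ will be continuous, and Lipschitz along trajectories.

\begin{lem}\label{min}
The following statements hold on $\mathcal M$.

(i) A function that is monotone along one trajectory is constant.

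(ii) If $f\ge0$ and $\dot f\ge-cf$ for a constant $c$, then $f\equiv0$ or $\min f>0$.

(iii) For a subsolution $g$, the set $C_g=\{i\mid g_i\equiv\max_jg_j\}$ is nonempty and closed.

(iv) There is $v^*$ with $|v^*|=R$ such that $v_l\equiv v^*$ for all $l\in\mathcal L:=C_r$. Every subsolution attains its maximum at an agent of $\mathcal L$.
\end{lem}

\emph{Proof:} (i) The function has a limit along the trajectory, and it equals this limit on the $\omega$-limit set.

(ii) The open set $\{f>0\}$ is forward invariant. If it is nonempty, every trajectory enters it, by compactness before a common time $t_1$. The time-$t_1$ map is onto, so this set is $\mathcal M$.

(iii) By (i), $\max_jg_j$ is a constant $G$. The functions $f_i=G-g_i\ge0$ satisfy
$$
\dot f_i\ge\sum_ja_{ij}(f_j-f_i)\ge-(n-1)f_i .
$$
By (ii), each $f_i$ vanishes everywhere or nowhere, so $C_g\ne\emptyset$. For $i\in C_g$ we get $\sum_ja_{ij}f_j\le0$, so $C_g$ is closed.

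(iv) For $l\in\mathcal L$ we have $0=\dot r_l=\sum_ja_{lj}(\langle e^{\iota\theta_l},v_j\rangle-R)$, and no term is positive. Hence $a_{lj}(v_j-v_l)=0$ for all $j$, and $y_l$ is constant. The agents of $\mathcal L$ with a given value of $v_l$ therefore form a closed set. Nonempty closed sets intersect, so only one value occurs. For the same reason, $C_g\cap\mathcal L\ne\emptyset$. \hfill$\square$

We call the agents in $\mathcal L$ leaders, and rotate the plane so that $v^*=R$. The next lemma is the main step. It says what the boundary must look like if the other agents are to sustain an extreme direction.

\begin{lem}\label{half}
Suppose that all nonzero vectors $v_i$ occurring on $\mathcal M$ have arguments in a closed interval of length $\pi$ containing $0$. Let $[\alpha,\beta]$ be the smallest closed subinterval containing these arguments. If $\beta>0$, then $\beta\in N$ and (\ref{right}) holds for some $j$. If $\alpha<0$, then $\alpha\in N$ and (\ref{left}) holds for some $i$.
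\end{lem}

\emph{Proof:} By reflection it suffices to treat $\beta>0$.

\emph{Step 1.} Suppose $\beta\notin N$, and take $\varepsilon\in(0,\beta)$ with $[\beta-\varepsilon,\beta]\cap N=\emptyset$. The function $g_i=\langle\iota e^{\iota(\beta-\varepsilon)},v_i\rangle^+$ is positive exactly when $v_i\ne0$ and $\theta_i\in(\beta-\varepsilon,\beta]$. There $\dot v_i=\dot y_i$, so $g$ is a subsolution. It vanishes at the leaders, hence everywhere. This contradicts the definition of $\beta$.

\emph{Step 2.} Suppose now that (\ref{right}) fails for every $j$. Put
$$
\nu=-\iota e^{\iota\beta},\quad z_j=\langle\nu,v_j\rangle\ge0,\quad\ell_j=\ell_{X_j,\beta}.
$$
We claim that $m_j=\min\{\ell_j(q_j),0\}$ is non-decreasing.

Let $v_j\ne0$ and $\theta_j<\beta$. If $\theta_j\ge\beta-\pi/2$, both terms in (\ref{ell}) are nonnegative. If $\alpha<\theta_j<\beta-\pi/2$, their sum is at least the integral in (\ref{right}). In both cases $\ell_j(q_j)\ge0$. Thus $m_j<0$ is possible in only three situations, and Lemma \ref{calc} gives $\dot m_j=\langle\nu,\dot q_j\rangle$ in each:
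\begin{itemize}
\item If $v_j=0$, then $\dot m_j=\sum_ka_{jk}z_k\ge0$.
\item If $\theta_j=\beta$, then $\dot m_j=\kappa\sum_ka_{jk}z_k\ge0$.
\item If $\theta_j=\alpha<\beta-\pi/2$, then
$$
\dot m_j=-\kappa\cos(\beta-\alpha)\sum_ka_{jk}\langle\iota e^{\iota\alpha},v_k\rangle\ge0 .
$$
\end{itemize}
This proves the claim, and $m_j$ is constant by Lemma \ref{min}(i).

\emph{Step 3.} Define $s_j=z_j+\ell_j(q_j)^+=\ell_j(y_j)-m_j$. Then
\begin{equation}\label{sj}
\dot s_j=\sum_ka_{jk}(z_k-z_j)\ge-(n-1)s_j .
\end{equation}
By Lemma \ref{min}(ii), each agent is either \emph{high}, with $\min s_j>0$, or \emph{low}, with $s_j\equiv0$.

The arguments of a high agent are bounded away from $\beta$. Indeed, along a sequence in $\mathcal M$ with $\theta_j\to\beta$, we would have $z_j\to0$, and $q_j$ would accumulate only on $F_j(\beta)$. This would give $s_j\to0$.

A low agent has $z_j\equiv0$, and by (\ref{sj}) it listens to $k$ only when $z_k=0$. If such a $k$ is high, then $\langle e^{\iota\beta},v_k\rangle\le0$. Set $g_j=\langle e^{\iota\beta},v_j\rangle^+$ for low agents and $g_j=0$ for high agents. Where $g_j>0$ we have $v_j=g_je^{\iota\beta}$, and so
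$$
\dot g_j=\sum_ka_{jk}\big(\langle e^{\iota\beta},v_k\rangle-g_j\big)\le\sum_ka_{jk}(g_k-g_j).
$$
A leader can be low only if $\beta=\pi$, so $g$ vanishes at the leaders. Hence $g\equiv0$, and a nonzero vector of a low agent has argument $\beta-\pi$. All arguments are thus bounded away from $\beta$, which is a contradiction. \hfill$\square$

\begin{lem}\label{ray}
(i) If at some time all $v_i$ are nonzero with arguments in a closed interval of length at most $\pi/2$, then this remains true afterwards, with the same interval.

(ii) If all $v_i$ are real and nonnegative on $\mathcal M$, then $v_i(t)\to v^*$ for all $i$ along the original solution.
\end{lem}

\emph{Proof:} (i) While all $r_i$ are positive, Lemma \ref{calc} gives
\begin{align}
r_i\dot\theta_i&=(1-\kappa_i)\sum_ja_{ij}r_j\sin(\theta_j-\theta_i),\nonumber\\
\dot r_i&=\sum_ja_{ij}\big(r_j\cos(\theta_j-\theta_i)-r_i\big).\label{rad}
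\end{align}
So $\max_i\theta_i$ cannot increase and $\min_i\theta_i$ cannot decrease. Then $\dot r_i\ge-(n-1)r_i$, and $r_i$ stays positive.

(ii) On $\mathcal M$, the function $\operatorname{Re}q_i$ is non-decreasing by Lemma \ref{calc}, hence constant. Therefore $r$ satisfies (\ref{sub}) with equality, and $-r$ is a subsolution. Lemma \ref{min}(iv) gives $r_i\equiv R$. Along the original solution, all $v_i$ thus tend to $v^*$ on some sequence of times. By (i), $\theta_i(t)\to0$, and (\ref{rad}) becomes
\begin{equation}\label{pert}
\dot r_i=\sum_ja_{ij}(r_j-r_i)+o(1).
\end{equation}

There is $T'$ such that the linear consensus system $\dot\xi_i=\sum_ja_{ij}(\xi_j-\xi_i)$ at least halves $D(\xi)=\max_i\xi_i-\min_i\xi_i$ in time $T'$, for all $a\in\mathcal A$. This well-known fact (cf.\ \cite{mor}) also follows from the proof of Lemma \ref{min}(iii). On a minimal set in $[0,1]^n\times\mathcal A$, the sets $C_\xi$ and $C_{-\xi}$ intersect, so $D=0$ there. Hence $D$ decreases to zero along every trajectory, and it does so uniformly by Dini's theorem.

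Now (\ref{pert}) gives $D(r(t+T'))\le D(r(t))/2+o(1)$. Thus $D(r(t))\to0$ and $r_i(t)\to R$. \hfill$\square$

\emph{Proof of Theorem \ref{suff}:} Removing the three quarter circles leaves three closed arcs $B_1,B_2,B_3$, possibly points, which cover $N$. Each has length at most $\pi/2$, and directions in different arcs are at least $\pi/2$ apart. Put
$$
f_k(v)=\max_{\phi\in B_k}\langle e^{\iota\phi},v\rangle^+ .
$$
We check that $g_i=f_k(v_i)$ is a subsolution. Where $g_i>0$, let $\phi$ be a maximizer, so that $\dot g_i=\langle e^{\iota\phi},\dot v_i\rangle$. The direction $\theta_i$ cannot lie in either of the other two arcs. Hence $\theta_i\notin N$, or else $\theta_i\in B_k$ and $\phi=\theta_i$. In both cases Lemma \ref{calc} gives $\dot g_i=\langle e^{\iota\phi},\dot y_i\rangle$, and (\ref{sub}) follows. By Lemma \ref{min}(iv),
\begin{equation}\label{barrier}
f_k(v_i)\le f_k(v^*)\quad\text{on }\mathcal M,\quad k=1,2,3.
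\end{equation}

The open half circle $(-\pi/2,\pi/2)$ cannot meet all three arcs, so $f_k(v^*)=0$ for some $k$. By (\ref{barrier}), all $v_i$ on $\mathcal M$ lie in a closed half-plane whose boundary passes through $0$. Let $[\alpha,\beta]$ be as in Lemma \ref{half}.

Suppose $\beta>0$. Then $\beta$ lies in some $B_m=[b_0,b_1]$. By (\ref{right}), there is $\phi\in N$ with $\alpha<\phi<\beta-\pi/2\le b_0$. Since $(b_0-\pi/2,b_0)$ is one of the quarter circles, $\phi\le b_0-\pi/2$. Arguments arbitrarily close to $\beta$ occur on $\mathcal M$, so (\ref{barrier}) gives $f_m(v^*)>0$. As $[b_0,b_1]\subset(-\pi/2,3\pi/2]$, this forces $b_0<\pi/2$. Hence $\alpha<\phi<0$. Both parts of Lemma \ref{half} now apply, so $(\alpha,\beta)$ is crossed, contrary to (C2).

Thus $\beta=0$, and by reflection $\alpha=0$. Lemma \ref{ray}(ii) finishes the proof. \hfill$\square$

The same lemmas show that any failure needs both a time-varying graph and a start away from the desired formations.

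\begin{them}\label{any}
Let $X$ be any compact convex target and let the graph be UQSC. Then the $v_i(t)$ converge to a common limit in each of the following cases:

(i) the weights $a_{ij}$ are constant;

(ii) all $v_i(0)$ are nonzero, with arguments in an interval of length $\pi/2$.
\end{them}

\emph{Proof:} We may again assume $R>0$.

(i) The closed set $\mathcal L$ contains a root, so every agent has a path to $\mathcal L$. If $\mathcal L\neq\mathcal V$, the principal submatrix $L_0$ of the Laplacian indexed by $\mathcal V\setminus\mathcal L$ is therefore a nonsingular M-matrix. For such a matrix there is $\Gamma=\operatorname{diag}(\gamma_i)>0$ with $\Gamma L_0+L_0^T\Gamma$ positive definite \cite[Ch.~6]{ber}. On $\mathcal M$, the function
$$
V=\sum_{i\notin\mathcal L}\gamma_i\big(\tfrac12r_i^2-\langle v^*,y_i\rangle\big)
$$
satisfies $\dot V=\sum_{i\notin\mathcal L}\gamma_i\langle v_i-v^*,\dot y_i\rangle\le-c\sum_i|v_i-v^*|^2$ for some $c>0$. By Lemma \ref{min}(i), $v_i\equiv v^*$ on $\mathcal M$, and Lemma \ref{ray}(ii) applies.

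(ii) By Lemma \ref{ray}(i), Lemma \ref{half} applies with $\beta-\alpha\le\pi/2$. Then (\ref{left}) and (\ref{right}) are impossible. So $\alpha=\beta=0$, and Lemma \ref{ray}(ii) applies. \hfill$\square$

\begin{rem}
Part (ii) is an analogue of the semicircle theorem for synchronization on the circle \cite[Proposition 4.1]{sar}. This subsection never used that the sets $X_i$ are congruent. Theorems \ref{suff} and \ref{any} therefore hold for (\ref{sys}) with arbitrary nonempty compact convex sets $X_i\subset\mathbb C$.
\end{rem}

\subsection{Periodic Motions}

We next show that the two conditions cannot be weakened.

\begin{them}\label{nec}
Let $n\ge5$, let $\mathcal G^w$ be complete, and suppose that (C1) or (C2) fails. For every $R>0$ there are a periodic switching graph, with weights in $\{0,1\}$ and a dwell time, and a periodic solution with the following properties. One agent listens to nobody and rests at distance $R$ from $X$. Every other agent listens to it directly in every period, but $v_i-v_j$ does not tend to zero for some $i,j$.
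\end{them}

We begin with a geometric lemma, which also applies to any subfamily of the agents.

\begin{lem}\label{geo}
Suppose $X$ is not a point.

(i) If $X$ is centrally symmetric, then (C1) holds if and only if $X$ is a segment or a rectangle and $(p_i/p_j)^4=1$ for all $i,j$. In this case (C2) also holds.

(ii) If $X$ is neither a segment nor a rectangle, and (C1) and (C2) hold, then the phases take at most three values.
\end{lem}

\emph{Proof:} (i) Here $N=N+\pi$. Take $\theta\in N$. Under (C1), one of the half circles between $\theta$ and $\theta+\pi$ contains two of the quarter circles. By symmetry, $N\subseteq\theta+\frac\pi2\mathbb Z$. This inclusion is equivalent to the stated description, and it implies (C1). It also makes the integrals in (\ref{left}) and (\ref{right}) vanish.

(ii) The gaps of $\supp S_X$ are shorter than $\pi$. At most three have length at least $\pi/2$, since four would make $X$ a rectangle. Fix one quarter circle $Q$ from (C1). For each $k$, it lies in the rotation by $p_k$ of one of these long gaps.

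If there are four distinct phases, two of them use the same gap, say of length $\gamma$. Then $Q$ lies both in a gap $(\alpha,\alpha+\gamma)$ of some $\supp S_i$ and in a gap $(\alpha+\varepsilon,\beta)$ of some $\supp S_j$, where
$$
\beta=\alpha+\gamma+\varepsilon,\qquad0<\varepsilon\le\gamma-\pi/2<\pi/2 .
$$
The four endpoints belong to $N$ and divide $(\alpha,\beta)$ into arcs of lengths $\varepsilon,\gamma-\varepsilon,\varepsilon$. So the other two quarter circles lie outside $(\alpha,\beta)$, and $\beta-\alpha\le\pi$. On $(\alpha,\beta)$, the measure $S_i$ is nonzero and carried by $[\alpha+\gamma,\beta)$, which gives (\ref{left}). Likewise $S_j$ gives (\ref{right}). This contradicts (C2). \hfill$\square$

Now let $\mathcal G^w$ be complete. Let agent $n$ be a stationary leader with $v_n=v^*=Re^{\iota\theta^*}$, and call the others followers. We say that agent $k$ \emph{holds} $v_k$. A \emph{schedule} is a finite sequence of time intervals, in each of which one follower listens to one agent. A state $y\in\mathbb C^{n-1}$ of the followers \emph{can be brought to} $y'$ if schedules steer $y$ arbitrarily close to $y'$. This relation is transitive by continuous dependence.

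\begin{lem}\label{moves}
Let $k$ be a follower, let $H$ be the convex hull of the vectors held by the other agents, and let $\widehat H$ be the cone generated by $H$. With the others at rest, $k$ can be brought

(a) to a position where it holds any prescribed $h\in H$;

(b) to any point of $F_k(\phi)$, if $0\in H$ and $e^{\iota\phi}$ is interior to $\widehat H$;

(c) from $z\in X_k$ to $z'\in X_k$, if $z'-z\in\widehat H$.

Moreover:

(d) Suppose $k$ starts at a regular point of $X_k$ with normal $\phi$, and listens for time $s$ to an agent holding $h$ with $\langle h,e^{\iota\phi}\rangle>0$. For small $s>0$ it then holds a nonzero vector, whose argument tends to $\phi$ as $s\to0$.
\end{lem}

\emph{Proof:} By rapid alternation and weak-$*$ continuity, $k$ can approximately follow $\dot y_k=h-v_k$ for any $h\in H$. This is the descent flow of the coercive function $\frac12r_k^2-\langle h,y_k\rangle$. Its limit points satisfy $v_k=h$, which proves (a). Inside $X_k$ the equation reads $\dot y_k=h$, which proves (c).

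For (b), the vector $b=\lambda e^{\iota\phi}$ is interior to $H$ for small $\lambda>0$. By (a), bring $k$ to $F_k(\phi)+b$. The choices $h=b\pm\varepsilon\iota e^{\iota\phi}$ move it to any point of this set. The choice $h=0$ then moves it straight toward its projection.

For (d), let $z$ be the starting point. Then $y_k(s)=z+sh+O(s^2)$ lies strictly beyond the supporting line at $z$. Every limit of $v_k/r_k$ as $s\to0$ is an outer normal at $z$ on that side, so it equals $e^{\iota\phi}$. \hfill$\square$

The next lemma is the usual passage from approximate to exact controllability (cf.\ \cite{col}), adapted to Lipschitz vector fields.

\begin{lem}\label{close}
Suppose every state near $y^*$ can be brought to $y^*$. Suppose also that, at $y^*$, the points $v_1,\dots,v_n$ are not collinear and no follower holds $v^*$. Then the conclusion of Theorem \ref{nec} holds.
\end{lem}

\emph{Proof:} For each follower $k$, choose $k'$ such that $v^*-v_k$ and $v_{k'}-v_k$ are linearly independent over $\mathbb R$ at $y^*$. The vector fields of the $2n-2$ arcs $(k,n)$, $(k,k')$, evaluated at $y^*$, form the columns of an invertible real matrix $G$. Activating these arcs in turn, for durations $s=(s_1,\dots,s_{2n-2})$, sends $y$ to
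$$
\Phi(y,s)=y+Gs+O\big(|s|^2+|s||y-y^*|\big).
$$
Put $y^1=y^*+\eta G\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$ and $\eta>0$ is small. Some schedule steers $y^1$ to a state $y$ with $|y-y^*|\le\eta^2$. The continuous map
$$
s\mapsto s-G^{-1}\big(\Phi(y,s)-y^1\big)=\eta\mathbf 1+O(\eta^2)
$$
sends $[\eta/2,3\eta/2]^{2n-2}$ into itself. By Brouwer's theorem, $\Phi(y,s)=y^1$ for some $s$ in this cube. Repeating the two schedules gives a periodic solution through $y^1$, where no follower holds $v^*$. Each period contains all the arcs $(k,n)$. \hfill$\square$

\emph{Proof of Theorem \ref{nec}:} The target is not a point, since otherwise both conditions would hold. We first choose the leader so that the followers alone violate (C1) or (C2). If two agents have the same phase, take one of them. Otherwise some pair has $(p_i/p_j)^4\ne1$, and we take an agent outside this pair. At least four distinct phases remain, so Lemma \ref{geo} applies. From now on, $N$, (C1) and (C2) refer to the followers.

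Call a follower \emph{spare} if the vector it holds is no longer needed. If some follower is spare, any prescribed follower can be made spare, because its vector can be taken over by (a).

We shall choose $\theta^*$ and two vectors $b_+,b_-$, neither parallel to $v^*$, with the following property.
\begin{itemize}
\item[($*$)] If two followers hold vectors $b'_\pm$ close enough to $b_\pm$, the system can be brought to a state where two followers hold exactly $b_\pm$.
\end{itemize}
In Case 2 below, a third follower holds $0$ both before and after. The old vectors $b'_\pm$ serve only to position the agents. The new vectors are produced from $v^*$, so they do not depend on the old ones.

\emph{Case 1: (C1) fails.} Then $X$ has interior, or the segments $X_k$ are not all parallel. Hence all gaps of $N$ are shorter than $\pi$. At most two have length at least $\pi/2$. Choose a finite set $N_0$ of regular normals whose gaps are all shorter than $\pi$. Choose $\theta^*$ with $\theta^*+\pi\notin N_0$ such that $N\cup\{\theta^*\}$ has at most one gap of length at least $\pi/2$. For this, take $\theta^*$ near the midpoint of such a gap of $N$, if there is one.

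Let $\phi_\pm$ be the two neighbors of $\theta^*+\pi$ in $N_0$. The origin is interior to the triangle with vertices $v^*,e^{\iota\phi_+},e^{\iota\phi_-}$. Going around the circle so as to avoid the remaining long gap, we find a chain $\theta^*,\phi_1,\dots,\phi_m=\phi_+$ with steps smaller than $\pi/2$. By density, each $\phi_l$ can be taken to be the normal at a regular point $z_l$ of some $X_{k_l}$.

Set $h_0=v^*$. Let $h_l$ be the vector that $k_l$ acquires by starting at $z_l$ and listening to $h_{l-1}$ for a short time. By (d), these times can be fixed successively so that $\langle h_l,e^{\iota\phi_{l+1}}\rangle>0$ for $l<m$, and the argument of $b_+:=h_m$ is as close to $\phi_+$ as we wish. Define $b_-$ in the same way. We may assume that $0$ is interior to the triangle with vertices $v^*,b_+,b_-$.

To prove ($*$), keep $b'_\pm$ with two followers. Then (b) is available for every direction. Suppose another agent holds $h_{l-1}$. Since there are at least four followers, one is spare. Make $k_l$ spare, bring it to $z_l$, and produce $h_l$. The vector $h_{l-1}$ is then no longer needed by any follower. After $m$ steps we have $b_+$ and can discard $b'_+$. We then produce $b_-$ in the same way.

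\emph{Case 2: (C1) holds and an arc $(\alpha,\beta)$ is crossed.} Let $i\ne j$ be the followers in (\ref{left}) and (\ref{right}). By Lemma \ref{geo}(i), $X$ has interior. Write $\ell=\ell_{X_j,\beta}$.

By (\ref{ell}) and (\ref{right}), $\ell$ is negative at the last point of $F_j(\alpha)$, and $S_j((\alpha,\beta-\pi/2))>0$. Slightly further along the boundary there is therefore a regular point $z_j$ with $\ell(z_j)<0$ and normal $\phi_j\in(\alpha,\beta-\pi/2)$.

The ray from $z_j$ in direction $\beta$ enters the interior of $X_j$. At its exit point, $\ell<0$ and all normals make an acute angle with $\beta$. These properties persist when the direction is changed slightly, and different directions give different exit points. So there is a direction $\psi_j\in(\alpha,\beta)$, close to $\beta$, whose exit point $z'_j$ is regular. Let $\beta'$ be the normal there. By (\ref{ell}), $\ell\ge0$ on the faces with normals in $(\beta-\pi/2,\beta)$. Hence
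$$
\beta\le\beta'<\beta+\pi/2 .
$$
By reflection, $X_i$ has a chord from a regular point $z_i$ to a regular point $z'_i$, with direction $\psi_i\in(\alpha,\beta)$. The normals at its ends are $\phi_i\in(\alpha+\pi/2,\beta)$ and $\alpha'\in(\alpha-\pi/2,\alpha]$, respectively.

The directions $\alpha',\alpha,\phi_j,\beta,\beta'$ belong to $N$. Of the arcs between them, $(\phi_j,\beta)$ is shorter than $\pi$ and the other three are shorter than $\pi/2$. So two of the quarter circles lie outside $[\alpha',\beta']$, and $\beta'-\alpha'\le\pi$. Take $\theta^*=(\alpha'+\beta')/2$. Then both chains
$$
\theta^*,\ \phi_i,\ \beta'\qquad\text{and}\qquad\theta^*,\ \phi_j,\ \alpha'
$$
have steps smaller than $\pi/2$.

Let $i$ start at $z_i$ and listen briefly to the leader. Then let $j$ start at $z'_j$ and listen briefly to $i$. Call the resulting vector $b_+$. Define $b_-$ with $i$ and $j$ exchanged. By (d), the durations can be fixed so that the arguments of $b_-$ and $b_+$ are close to $\alpha'$ and $\beta'$. The directions $\phi_i,\phi_j,\psi_i,\psi_j$ are then interior to the cone generated by $b_-,v^*,b_+$.

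To prove ($*$), suppose three followers hold $b'_+,b'_-,0$, and proceed as follows.
\begin{enumerate}
\item Make $j$ spare. Bring it to $z_j$ by (b), and then to $z'_j$ by (c). Now $j$ holds $0$, so the previous holder of $0$ is spare.
\item Keeping $j$ at rest, make $i$ spare and bring it to $z_i$ by (b).
\item Let the holder of $b'_+$ take the value $0$ by (a).
\item Let $i$ listen to the leader, and then $j$ to $i$, for the fixed durations.
\end{enumerate}
Three followers now hold $b_+,b'_-,0$. The symmetric procedure produces $b_-$.

\emph{Closing the orbit.} Choose a small $\varepsilon>0$ such that the arguments of $\tilde b_\pm=(1-\varepsilon)b_\pm+\varepsilon v^*$ are not atoms of any $S_k$. The position of an agent holding $\tilde b_\pm$ is then unique. In Case 1, let $y^*$ be the state in which one prescribed follower holds $\tilde b_-$ and all the others hold $\tilde b_+$. In Case 2, place $j$ at the midpoint of $[z_j,z'_j]$ and arrange the other followers in the same way. This midpoint is interior to $X_j$, so $j$ holds $0$ at all nearby states.

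Property ($*$) applies to every state near $y^*$. Afterwards, in Case 2, bring $j$ to the midpoint as in item 1. In both cases, repeated use of (a) with a spare follower replaces $b_\pm$ by $\tilde b_\pm$ and distributes these vectors as prescribed. Thus every state near $y^*$ can be brought to $y^*$.

No follower holds $v^*$ at $y^*$. The points $v^*,\tilde b_+,\tilde b_-$ in Case 1, and $v^*,\tilde b_+,0$ in Case 2, are not collinear. Lemma \ref{close} gives the required solution. \hfill$\square$

Combining the two directions, we obtain the classification.

\begin{them}\label{class}
Let $n\ge5$ and let $\mathcal G^w$ be complete. Then $(X,W)$ is admissible if and only if (C1) and (C2) hold. In particular:

(i) If $w_{ij}X$ is a translate of $X$ for all $i\ne j$, the pair is admissible if and only if $X$ is a point, a segment, or has at least three corners of interior angle at most $\pi/2$.

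(ii) If $X$ is centrally symmetric and not a point, the pair is admissible if and only if $X$ is a segment or a rectangle and $w_{ij}^4=1$ for all $i\ne j$.

(iii) If the phases take at least five values, the pair is admissible if and only if $X$ is a point.
\end{them}

\emph{Proof:} The graph in Theorem \ref{nec} is UQSC, so the equivalence follows from Theorems \ref{suff} and \ref{nec}. In (i), all $S_i$ coincide. Hence (C2) holds, and (C1) is the stated corner condition. Parts (ii) and (iii) follow from Lemma \ref{geo}. \hfill$\square$

\begin{rem}
In the setting of (i), a quarter disk is admissible and a half disk is not. The only admissible regular polygons are the triangle and the square. Condition (C2) is not redundant: for an equilateral triangle and two phases differing by a small nonzero angle, (C1) holds, but the proof of Lemma \ref{geo}(ii) exhibits a crossed arc. Finally, $R$ is arbitrary in Theorem \ref{nec}, so the failure persists however small the target is compared with the leader's distance.
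\end{rem}

\subsection{Special Case: $X$ Is a Disk}

The disk is the target in the examples of \cite{lou}. It also shows that Theorem \ref{nec} needs some lower bound on $n$.

\begin{them}\label{disk}
Let $X$ be a disk of radius $\rho>0$ and let $\mathcal G^w$ be complete. Then $(X,W)$ is admissible if and only if $n\le3$.
\end{them}

\emph{Proof:} We may center the disk at $0$, so that $X_i=X$ for all $i$.

Sufficiency. Assume $R>0$ and take $\mathcal M$ and $v^*=R$ as in Subsection III-A. We have $v_i=\lambda_iy_i$ with $\lambda_i(t)\in[0,1)$. Hence $\eta_i=\operatorname{Im}y_i$ vanishes at the leaders and satisfies
$$
\dot\eta_i=\sum_ja_{ij}(\lambda_j\eta_j-\lambda_i\eta_i).
$$
Suppose that at some point of $\mathcal M$ all $\eta_i$ are nonnegative, or all are nonpositive. This persists along the trajectory, and so holds on $\mathcal M$. Lemma \ref{half} then applies. Both of its integrals equal $\rho\sin(\beta-\alpha)\ge0$, so $\alpha=\beta=0$, and Lemma \ref{ray}(ii) gives convergence.

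Otherwise $n=3$, and after relabeling $\mathcal L=\{3\}$ and $\eta_1>0>\eta_2$ along a whole trajectory. No term of $\dot\eta_1$ is positive, so all of them vanish by Lemma \ref{min}(i). This leaves $\dot y_1=a_{13}v^*$, and Lemma \ref{min}(i) gives $a_{13}=0$. Likewise $a_{23}=0$. Then $\{1,2\}$ and $\{3\}$ are disjoint closed sets, which is impossible.

Necessity. Theorem \ref{class} covers $n\ge5$. For $n=4$, we follow Case 1 in the proof of Theorem \ref{nec} with the single chain $0,2\pi/5,4\pi/5,6\pi/5$. It produces vectors $h_1,h_2,h_3$ such that $0$ is interior to both triangles $v^*h_1h_3$ and $v^*h_2h_3$. Any follower can produce these vectors, since the sets $X_i$ coincide.

Put $b_+=h_2$ and $b_-=h_3$. Starting from $b'_\pm$, use the spare follower three times: produce $h_1$ and discard $b'_+$; produce $h_2$ and discard $h_1$; produce $h_3$ and discard $b'_-$. At each step, $0$ is interior to the triangle held by the three resting agents, so (b) applies. This proves ($*$), and the orbit is closed as before. \hfill$\square$

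\section{Numerical Example}

The following example can be checked by hand. It shows that three agents can already fail, and that a single periodic graph can produce failure on an open set of initial conditions.

Let $X$ be the segment from $-4\iota$ to $4\iota$. Take $n=3$ and $w_{jk}=\omega^{k-j}$ for $j\ne k$, where $\omega=e^{2\pi\iota/3}$. Write $x_k=\xi_k+\iota\eta_k$. While $|\eta_k|<4$, we have $x_k^p=\xi_k$. If $j$ listens only to $k$, then (\ref{sysx}) reads
$$
\dot\xi_j=-\xi_j-\tfrac12\xi_k,\qquad\dot\eta_j=\xi_k\operatorname{Im}\omega^{k-j}.
$$
Agent 3 rests at $x_3=-2$. Let $\varepsilon\approx2\cdot10^{-7}$ be the positive root of $\varepsilon(4+\varepsilon)^3=5^{-7}$. Set $c=(1+\varepsilon)/8$ and
$$
t_1=\ln5,\quad t_2=\ln(4+\varepsilon),\quad t_3=\ln(5/\varepsilon).
$$
The choice of $\varepsilon$ gives $t_3=8t_1+3t_2\approx17.03$.

Start from $x_1=-1/4$ and $x_2=c$, and repeat the schedule below. Each row gives $\xi_1,\xi_2$ at the end of the interval, and the changes of $\eta_1,\eta_2$ in units of $\sqrt3/8$.

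\begin{center}
\begin{tabular}{cc|cc|cc}
arc&duration&$\xi_1$&$\xi_2$&$\Delta\eta_1$&$\Delta\eta_2$\\\hline
$(1,3)$&$t_1$&$3/4$&$c$&$8t_1$&$0$\\
$(2,1)$&$t_2$&$3/4$&$-1/4$&$0$&$-3t_2$\\
$(1,2)$&$t_3$&$c$&$-1/4$&$-t_3$&$0$\\
$(2,3)$&$t_1$&$c$&$3/4$&$0$&$-8t_1$\\
$(1,2)$&$t_2$&$-1/4$&$3/4$&$3t_2$&$0$\\
$(2,1)$&$t_3$&$-1/4$&$c$&$0$&$t_3$
\end{tabular}
\end{center}

The last two columns each sum to zero, and $|\eta_k|\le\sqrt3\,t_3/8<3.7$ throughout. So the solution is periodic. Both followers listen to the leader in each period, yet $\operatorname{Im}(w_{13}x_3^p-x_1^p)=\sqrt3$ at all times.

Now perturb all three initial positions. By linearity, $\xi$ equals $-\xi_3(0)/2$ times the periodic solution, plus a solution $\zeta$ with $\zeta_3=0$. Let $m$ be the value of $\max\{|\zeta_1|,|\zeta_2|\}$ at the start of a period. This maximum cannot increase, and $(|\zeta_j|-m/2)^+$ decays at least at unit exponential rate while $j$ listens. Each follower listens for longer than $\ln5$, so the maximum is at most $3m/5$ after one period. The total additional displacement of $\eta_k$ is therefore $O(|\zeta(0)|)$. For small perturbations, $|\eta_k|<4$ remains true forever, and set surrounding still fails.

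\section{Conclusion}

For the surrounding controller with consistent weights, the connectivity required under switching depends on the shape of the target. Conditions (C1) and (C2) make a uniform joint spanning tree sufficient. For a complete configuration graph they are also necessary from five agents on, and for a disk the exact threshold for failure is four agents.

We have not classified the admissible pairs for general targets with three or four agents, or for incomplete configuration graphs. It also remains open whether the failure in Theorem \ref{nec} can always be made to occur on an open set of initial conditions, and what replaces the three corners in higher dimensions.

\end{document}
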